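# Model Selection for Linear Bandits with Arbitrary Action Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a linear bandit algorithm need not know the dimension of the problem to attain the minimax regret over arbitrary action sets. When the reward parameter is supported on the first $d_\star$ coordinates and $d_\star$ is unknown, existing guarantees are of order $d_\star^2\sqrt T$, whereas knowing $d_\star$ gives $d_\star\sqrt T$. We construct an algorithm with expected regret $\widetilde O(d_\star\sqrt T)$ for every sequence of action sets fixed in advance. No condition is placed on their cardinality, geometry or covariance. The same construction attains regret $\widetilde O(\sqrt{sDT})$ for an $s$-sparse parameter in $\mathbb R^D$ with $s$ unknown, improving on $\widetilde O(s\sqrt{DT})$. The algorithm tests its own predictions by replaying randomly chosen policies over intervals of all dyadic lengths. For a fixed action set, the method extends to nonlinear reward classes. Finally, we prove that neither improvement is possible when the action sets may depend on past observations. In that case, regret $\widetilde O(\sqrt T)$ in dimension one forces regret $\widetilde\Omega(\min\{T,d_\star^2\sqrt T\})$ in dimension $d_\star$.

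## 1 Introduction

We study model selection for stochastic linear bandits. A learner repeatedly picks a feature vector from a set of available actions and observes a noisy linear reward, without being told how many of the features matter. In supervised learning, such ignorance is nearly harmless, since cross-validation compares all candidate models on the same data. With bandit feedback, different models call for different data, and exploring on behalf of a large model is costly when a small one is correct. Whether model selection guarantees survive under bandit feedback was asked by Foster et al. (2019, 2020).

If the learner knows that only the first $d_\star$ features matter, the minimax regret over arbitrary action sets is $d_\star\sqrt T$ up to logarithmic factors (Dani et al., 2008; Abbasi-Yadkori et al., 2011). If $d_\star$ is unknown, the standard approach runs one algorithm per candidate dimension and shares the rounds among them. This squares the leading coefficient and gives $\widetilde O(d_\star^2\sqrt T)$ (Pacchiano et al., 2020a,b; Cutkosky et al., 2021). The bound is vacuous from $d_\star=T^{1/4}$ onwards, although the problem remains learnable until $d_\star$ approaches $T^{1/2}$.

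Some price is known to be necessary. Zhu and Nowak (2022) show that the product of the regrets in dimensions $1$ and $d$ must be at least of order $dT$. This excludes the rate $\sqrt{d_\star T}$, which is the benchmark for action sets of moderate size. It does not exclude $d_\star\sqrt T$. To our knowledge, the optimal exponent of $d_\star$ for arbitrary action sets has therefore remained anywhere between $1$ and $2$.

**Our contributions.** We determine this exponent. It equals $1$ when the action sets are fixed in advance or drawn independently of the learner, and no exponent below $2$ is possible when they may react to the learner's observations.

The upper bound rests on the fact that refuting a small model is cheaper than learning a large one. Finding an action which improves the reward by $\varepsilon$ in dimension $d$ can take $d^2/\varepsilon^2$ samples. Detecting that the current predictions are wrong takes only about $d/\varepsilon^2$, provided that the samples are concentrated on a few random actions. The main difficulty is to do this when an action may never be available twice.

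Our results are as follows.

- For a fixed action set and general reward classes, we give a model selection guarantee in which the cost of ruling out a small class involves its own estimation complexity, rather than that of the large class (Theorem 1).
- For linear models, we prove the same guarantee for every sequence of action sets fixed in advance (Theorem 7). This gives regret $\widetilde O(d_\star\sqrt T)$ for unknown dimension and $\widetilde O(\sqrt{sDT})$ for unknown sparsity (Corollaries 8 and 9).
- For adaptive action sets, we prove that regret $R$ in dimension one forces regret of order $\min\{T,d^2T/R\}$ in dimension $d+1$ (Theorem 10).

**Related Works.** The closest guarantees are those of Pacchiano et al. (2020b) and Cutkosky et al. (2020, 2021) for unknown dimension, and of Jin et al. (2024) for unknown sparsity. Using a test which needs fewer samples than estimation for bandit model selection is due to Foster et al. (2019), whose bounds grow polynomially with the number of actions. Section 4 gives detailed comparisons and the origins of the tools we use.

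**Outline.** Section 2 states the problem. Section 3 constructs the algorithms and presents the upper and lower bounds. We discuss earlier work in Section 4 and remaining questions in Section 5. All proofs are in Appendix A.

## 2 Background

**Linear bandit problem.** An unknown parameter $\theta_\star$ lies in the Euclidean unit ball $\mathbb B$ of $\mathbb R^D$. In each round $t=1,\dots,T$, the learner sees a nonempty compact set $\mathcal A_t\subset\mathbb B$, chooses $a_t\in\mathcal A_t$, and observes a reward $y_t$ with mean $\langle\theta_\star,a_t\rangle$.

### 2.1 Regret and action sets

Given the past, the law of $y_t$ depends only on $t$ and $a_t$. The noise $\eta_t=y_t-\langle\theta_\star,a_t\rangle$ is sub-Gaussian, in the sense that $\mathbb E e^{u\eta_t}\le e^{u^2/2}$ under this law for all $u\in\mathbb R$. The expected regret is
$$
\mathrm{Reg}(\theta_\star):=\mathbb E\sum_{t=1}^T\Big(\max_{a\in\mathcal A_t}\langle\theta_\star,a\rangle-\langle\theta_\star,a_t\rangle\Big).
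$$
Each summand lies in $[0,2]$.

The action sets are *oblivious* if the whole sequence is fixed before the first round. The learner still sees them one at a time. By conditioning, bounds for oblivious sets also hold for random sets drawn independently of the learner and of the noise, such as i.i.d. contexts. The action sets are *adaptive* if $\mathcal A_t$ may depend on $(a_s,y_s)_{s<t}$.

### 2.2 Models and regret targets

The learner is given $M$ models. Model $j$ has a *decision complexity* $d_j\ge1$ and an *estimation complexity* $h_j$, both defined in Section 3. The benchmark regret when model $j$ is known to be correct is $\sqrt{d_jh_jT}$. For a $d$-dimensional linear model, both complexities are of order $d$ up to logarithmic factors.

We call positive targets $R_1\le\dots\le R_M$ *admissible* if
$$
R_iR_j\ \ge\ T\,h_i\,d_j\qquad\text{for all } i\le j. \tag{1}
$$
Methods which combine base algorithms as black boxes require (1) with $h_j$ in place of $h_i$, up to lower-order factors (Cutkosky et al., 2020). Our improvements come from this change of index. In particular, the benchmarks $R_j=\sqrt{d_jh_jT}$ are admissible whenever $d_jh_j$ and $h_j/d_j$ are both non-decreasing in $j$.

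## 3 Construction of algorithms and bounds

After fixing notation in Section 3.1, we treat a fixed action set in Section 3.2. For changing action sets, we construct the policies to be replayed in Section 3.3 and the test in Section 3.4. The resulting regret bounds are in Section 3.5, and the lower bound is in Section 3.6.

### 3.1 Assumptions and notation

We assume that the horizon is known and is a power of two with $T\ge128$. Rounding it up affects our corollaries only through constants. Let
$$
\mathcal N:=\{1,2,4,\dots,T\},\qquad L:=|\mathcal N|=\log_2(2T)\ge 8,\qquad \omega:=6\sqrt L,\qquad c:=6L\omega=36L^{3/2}.
$$
We write $[s]=\{1,\dots,s\}$. A *dyadic interval* is a subset of $[T]$ of the form $\{(l-1)n+1,\dots,ln\}$ with $n\in\mathcal N$. There are fewer than $2T$ of them, and each round belongs to exactly $L$. The letter $C$ denotes an absolute constant which may change from line to line.

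### 3.2 Replay test for a fixed action set

In this subsection only, the action set $\mathcal A$ is fixed and finite, of any size, and the mean reward is an arbitrary function $f_\star:\mathcal A\to[-1,1]$. The models are classes $\mathcal F_1,\dots,\mathcal F_M$ of such functions. We describe them through two conditions in the style of Foster et al. (2021).

**(E)** Model $j$ has an online forecaster. At step $s$ it outputs $g_s:\mathcal A\to[-1,1]$, and it then receives an action $a_s\sim p_s$ and one reward. If $f_\star\in\mathcal F_j$, then for any adaptively chosen distributions $p_s$, with probability at least $1-1/T$,
$$
\sum_{s\le T}\mathbb E_{p_s}(g_s-f_\star)^2\le h_j .
$$
We take $h_j$ to be an integer with $h_j\ge L$.

**(D)** For each $g:\mathcal A\to[-1,1]$ and $\gamma>0$, there is a distribution $p=p_j(g,\gamma)$ on $\mathcal A$ such that
$$
\max f-\mathbb E_pf\ \le\ d_j/\gamma+\gamma\,\mathbb E_p(f-g)^2\qquad\text{for all } f\in\mathcal F_j\cup\{g\}.
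$$

Condition (D) bounds the decision-estimation coefficient of the class by $d_j/\gamma$.

> **Algorithm 1** (fixed action set)
>
> **Inputs:** models satisfying (E) and (D), and admissible targets.
>
> **Procedure:** run stages $i=1,\dots,M$. Stage $i$ starts the forecaster of model $i$ and repeats the following step until it has raised $2h_i$ alarms. After stage $M$, play arbitrarily.
>
> 1. Obtain the forecast $g$ and draw an action $a$ from $p=\frac1M\sum_{j=1}^M p_j(g,\,Td_j/R_i)$.
> 2. Independently draw $\ell\in\mathcal N$ with $\mathbb P(\ell\ge n)=1/n$ for $n\in\mathcal N$. Play $a$ for $\ell$ rounds.
> 3. Raise an alarm if the average of these rewards differs from $g(a)$ by more than $2\omega/\sqrt\ell$.
> 4. Pass $a$ and the first of these rewards to the forecaster.

A step lasts at most $L$ rounds in expectation. A prediction error $\delta$ becomes visible once $\ell$ exceeds roughly $1/\delta^2$, which has probability roughly $\delta^2$. The number of alarms thus measures the cumulative squared error of the forecaster up to logarithmic factors, whichever model is correct.

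**Theorem 1 (proof in Appendix A.1).** *If $f_\star\in\mathcal F_j$, then the expected regret of Algorithm 1 is at most $CM^2L^2R_j$.*

After ordering the models, the targets $R_j=\max\{d_j,h_j\}\sqrt T$ are always admissible. They replace the black-box rate $d_jh_j\sqrt T$.

### 3.3 Probes for changing action sets

We return to linear rewards and oblivious action sets. Model $j$ is now a set $\mathcal S_j\subset\mathbb B$ whose linear span has dimension at most $d_j$. We fix a finite $(1/T)$-net $\Theta_j\subset\mathcal S_j$ and an integer
$$
h_j\ge\log_2\big(2T|\Theta_j|\big)\ge L .
$$

We allow the learner to play a convex combination $a$ of two available actions by choosing between them at random. By Hoeffding's lemma, the resulting noise $\eta=y-\langle\theta_\star,a\rangle$ satisfies
$$
\mathbb Ee^{u\eta}\le e^{u^2}\qquad\text{for all }u\in\mathbb R. \tag{2}
$$

Since actions can no longer be repeated, we replay policies. The construction takes a rate $r>0$ and any sequence of forecasts $\widehat\theta_t\in\mathbb B$, with $\widehat\theta_t$ revealed at the start of round $t$. It maps a random seed $U$ to a sequence of actions $a_t(U)$, which we call a *probe*. It uses no rewards.

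**Candidate policies.** Let $\pi_t(\theta)$ be the lexicographically first maximiser of $\langle\theta,\cdot\rangle$ on $\mathcal A_t$, and let $\widehat a_t:=\pi_t(\widehat\theta_t)$ be the greedy action. Define the nonnegative quantities
$$
\Delta_t(\theta):=\langle\theta,\pi_t(\theta)-\widehat a_t\rangle,\qquad G_t(\theta):=\langle\widehat\theta_t,\widehat a_t-\pi_t(\theta)\rangle .
$$
Thus $\Delta_t(\theta)$ is the regret of the greedy action according to $\theta$.

Fix $j\in[M]$ and $n\in\mathcal N$. We call the dyadic intervals of length $n$ *blocks*, and set
$$
\tau=\tau_{j,n}:=20c\sqrt{Ld_jn}=720L^2\sqrt{d_jn}.
$$
For $t$ in a block $I$ and $\theta\in\Theta_j$, let $S_t(\theta):=\sum_{s\in I,\,s\le t}\Delta_s(\theta)$. For $k\in\{0,\dots,L-1\}$, let $\alpha^k_t(\theta)$ be the length of the intersection
$$
[S_t(\theta)-\Delta_t(\theta),\,S_t(\theta)]\cap[k\tau,(k+1)\tau].
$$
With the convention $0/0=0$, define
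$$
a_t^{k,\theta}:=\widehat a_t+\frac{\alpha_t^k(\theta)}{\Delta_t(\theta)+G_t(\theta)}\big(\pi_t(\theta)-\widehat a_t\big).
$$
This is a convex combination because $\alpha_t^k(\theta)\le\Delta_t(\theta)$. The definitions give
$$
\langle\theta-\widehat\theta_t,\,a_t^{k,\theta}-\widehat a_t\rangle=\alpha_t^k(\theta),\qquad
0\le\langle\widehat\theta_t,\,\widehat a_t-a_t^{k,\theta}\rangle\le\alpha_t^k(\theta),\qquad
\sum_{t\in I}\alpha_t^k(\theta)\le\tau. \tag{3}
$$
For $k=0,\dots,L$, let
$$
H_k:=\Big\{\theta\in\Theta_j:\ \sum_{t\in I}\Delta_t(\theta)>k\tau\Big\}.
$$
The last inequality in (3) is an equality when $\theta\in H_{k+1}$.

**Weights.** For each pair $(j,n)$ we maintain weights $\lambda$ on $\Theta_j$, initially all equal to $1/|\Theta_j|$. We write $\lambda(H)$ for the total weight of a set $H$. At the end of each block $I$, the weights are updated as follows.

(a) If $\lambda(H_L)<1$, double the weight of every element of $H_L$.

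(b) Otherwise, take the smallest $k<L$ with $\lambda(H_{k+1})\ge\lambda(H_k)/2$. Let $H:=H_{k+1}$, and let $\mu:=\lambda/\lambda(H)$ on $H$. For $\theta,\theta'\in H$, put
$$
X(\theta,\theta'):=\sum_{t\in I}\langle\theta-\widehat\theta_t,\ a_t^{k,\theta'}-\widehat a_t\rangle .
$$
Call $\theta\in H$ *exposed* in this block if
$$
\sum_{\theta'\in H}\mu(\theta')X(\theta,\theta')^2\ge\frac{\tau^2}{8d_j}.
$$
Halve the weights of the exposed elements, and double the weights of the other elements of $H$.

A parameter is exposed when, if it were true, the candidate policies would reveal an error in the forecasts. This can be computed without playing any of them. The next lemma shows that a parameter cannot often assign large regret to the greedy action without being exposed.

**Lemma 2 (proof in Appendix A.2).** *The index $k$ in (b) exists, and the total weight at the start of each block is at most $T$. For every $\theta\in\Theta_j$ and every initial sequence of blocks,*
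$$
\#\{\text{blocks with }\theta\in H_L\}\ \le\ h_j+2\,\#\{\text{blocks in which }\theta\text{ is exposed}\}.
$$

**Seeds.** A seed is a tuple $U=(j,n,k,x,\chi)$. Its first four entries are independent and uniform on $[M]$, $\mathcal N$, $\{0,\dots,L-1\}$ and the real interval $[0,L]$, respectively. Given these, $\chi$ is Bernoulli with parameter
$$
q_{j,n}:=\min\{1/2,\ rn/\tau_{j,n}\}.
$$
If $\chi=0$, the probe is greedy: $a_t(U)=\widehat a_t$ for all $t$.

If $\chi=1$, the probe acts as follows in each block of the pair $(j,n)$. List the elements of $H_k$ by the round in which $S_t(\theta)$ first exceeds $k\tau$, breaking ties in a fixed order. Let $\Lambda_l$ be the total weight of the first $l$ elements. The $l$-th element is *selected* if
$$
\ln(1+\Lambda_{l-1})<x\le\ln(1+\Lambda_l).
$$
If $\theta$ is selected, then $a_t(U)=a_t^{k,\theta}$ throughout the block. If nothing is selected, the probe is greedy in that block.

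This rule can be followed online. Indeed, $a_t^{k,\theta}=\widehat a_t$ until $\theta$ joins the list, and at that moment we know whether it is selected.

**Detectable errors.** For an action sequence $a=(a_t)$ and an interval $I$, define
$$
\mathrm{Err}_I(a):=\sum_{t\in I}\langle\theta_\star-\widehat\theta_t,a_t\rangle,\qquad
N_I(a):=\#\big\{\text{dyadic }J\subset I:\ |\mathrm{Err}_J(a)|>c\sqrt{|J|}\big\}.
$$
The count $N_I(a)$ is the number of intervals on which a replay would detect an error. The following deterministic lemma relates sums to such counts.

**Lemma 3 (proof in Appendix A.3).** *Let $x_1,\dots,x_T\in[-b,b]$, and let $I$ be a dyadic interval or an initial segment $[s]$. Let $\mathcal L$ be the family of dyadic $J\subset I$ with $|\sum_{t\in J}x_t|>b\sqrt{|J|}$. Then*
$$
\Big|\sum_{t\in I}x_t\Big|\ \le\ b\Big(4\sqrt{|I|}+\sum_{J\in\mathcal L}\sqrt{|J|}\Big)\ \le\ 2b\sqrt{L\,|I|\,(1+|\mathcal L|)} .
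$$

Combining the two lemmas, we bound the regret of a random probe by its expected number of detectable errors,
$$
Z(s):=\mathbb E_U\,N_{[s]}(a(U)).
$$
Here $\mathbb E_U$ averages over the seed with the forecasts held fixed.

**Proposition 4 (proof in Appendix A.4).** *If $\theta_\star\in\mathcal S_j$, then for every sequence of forecasts and every $s\le T$,*
$$
\sum_{t\le s}\mathbb E_U\Big[\max_{a\in\mathcal A_t}\langle\theta_\star,a\rangle-\langle\theta_\star,a_t(U)\rangle\Big]
\le C\Big(rT+L^4\sqrt{d_jh_jT}+\frac{ML^{12}d_j\,Z(s)}{r}\Big).
$$

Note that $h_j$ is not divided by the exploration rate $r$. The reason is that the weights are updated after every block, whether or not any exploration took place in it.

### 3.4 Aggregated replay test: level and power

We now split the rounds at random into training rounds and test rounds. The forecasts use only the training rounds, so they are independent of the seeds being replayed.

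> **Algorithm 2** (oblivious action sets)
>
> **Inputs:** nets $\Theta_j$, complexities $(d_j,h_j)$, and admissible targets.
>
> **Procedure:** run stages $i=1,\dots,M$. Each stage restarts the clock and the weights, uses fresh randomness, and ends once it has raised $2h_i$ alarms. After stage $M$, play arbitrarily.
>
> Stage $i$ uses the rate $r=\sqrt M L^6R_i/T$ and draws an independent seed $U_J$ for each dyadic interval $J$. Its round $t$ proceeds as follows.
>
> 1. *Forecast.* Let $\widehat\theta_t$ be the mean of the distribution on $\Theta_i$ proportional to $\exp\big(-\frac18\sum_s(y_s-\langle\theta,a_s\rangle)^2\big)$. The sum runs over the earlier training rounds of the stage, and $a_s$ denotes the convex combination played.
> 2. *Draw a role.* Independently, let $\xi_t=0$ with probability $1/2$, and $\xi_t=n$ with probability $1/(2L)$ for each $n\in\mathcal N$.
> 3. *Play.* If $\xi_t=0$, this is a training round: play $a_t(U)$ for a fresh seed $U$. Otherwise play $a_t(U_J)$, where $J$ is the dyadic interval of length $\xi_t$ containing $t$.
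> 4. *Test.* For each dyadic $J$ ending at $t$, raise an alarm if $|Y_J|>2\omega\sqrt{|J|}$, where
> $$Y_J:=\sum_{s\in J:\ \xi_s=|J|}\big(y_s-\langle\widehat\theta_s,a_s\rangle\big).$$

The next two statements hold conditionally on the history at the start of the stage. The first controls the probability of rejecting a correct model.

**Proposition 5 (proof in Appendix A.5).** *If $\theta_\star\in\mathcal S_i$, then stage $i$ raises $2h_i$ alarms with probability at most $4/T$.*

The second shows that an incorrect model is rejected before it causes too much regret.

**Proposition 6 (proof in Appendix A.6).** *If $\theta_\star\in\mathcal S_j$ and $i\le j$, then the expected regret incurred during stage $i$ is at most $C\sqrt ML^6R_j$.*

### 3.5 Regret with unknown dimension or sparsity

Summing over the stages gives our main upper bound.

**Theorem 7 (proof in Appendix A.7).** *Let the targets be admissible. For every oblivious sequence of action sets, every $j\in[M]$ and every $\theta_\star\in\mathcal S_j$, Algorithm 2 satisfies*
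$$
\mathrm{Reg}(\theta_\star)\le CM^{3/2}L^6R_j .
$$

We apply it to two dyadic collections of models.

**Corollary 8 (proof in Appendix A.7).** *There is an algorithm with the following property. For every oblivious sequence of action sets, every $d_\star\ge1$ and every $\theta_\star\in\mathbb B$ supported on the first $d_\star$ coordinates,*
$$
\mathrm{Reg}(\theta_\star)\le C\,d_\star\sqrt T\,\log^8T .
$$

The bound involves neither the ambient dimension nor the number of actions. When $d_\star^2\le T$, regret of order $d_\star\sqrt T$ is unavoidable even if $d_\star$ is known and the action set is the unit ball (Lattimore and Szepesvári, 2020, Theorem 24.2). The algorithm is therefore minimax adaptive up to logarithmic factors.

**Corollary 9 (proof in Appendix A.7).** *There is an algorithm with the following property. For every oblivious sequence of action sets, every $s\ge1$ and every $\theta_\star\in\mathbb B$ with at most $s$ nonzero coordinates,*
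$$
\mathrm{Reg}(\theta_\star)\le C\sqrt{sDT}\,\log^8(DT).
$$

Up to logarithmic factors, this is the rate which Abbasi-Yadkori et al. (2012) obtain when $s$ is known.

### 3.6 Lower bound for adaptive action sets

Our analysis needs the action sets to be unaffected by the test rounds. The next result shows that this requirement cannot be dropped.

**Theorem 10 (proof in Appendix A.8).** *Let $d\ge4$, $D=d+1$ and $R>0$, and let the noise be i.i.d. standard Gaussian. There is a rule for choosing adaptive action sets, not depending on $\theta_\star$, for which the following holds. If an algorithm has $\mathrm{Reg}(\theta)\le R$ for all $\theta\in\mathbb B$ supported on the first coordinate, then*
$$
\sup_{\theta\in\mathbb B}\mathrm{Reg}(\theta)\ \ge\ \frac{T}{512}\min\Big\{1,\frac{d^2}{R}\Big\}.
$$

Taking $R=\widetilde O(\sqrt T)$ rules out every bound $\widetilde O(d_\star^{\,\beta}\sqrt T)$ with $\beta<2$ for adaptive action sets. Taking $R=\widetilde O(\sqrt{DT})$ and $s=D$ rules out every bound $\widetilde O(s^{\beta}\sqrt{DT})$ with $\beta<1$. In both cases it suffices to let $d$ grow like $T^{1/4}$.

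## 4 Related work

Agarwal et al. (2017) introduce corralling, which combines bandit algorithms through a master algorithm. Pacchiano et al. (2020a) adapt it to stochastic contexts. Pacchiano et al. (2020b) and Cutkosky et al. (2020, 2021) develop combiners based on candidate regret bounds, and the first of these also treats adversarially generated action sets. For nested linear models with unrestricted action sets, these methods give $\widetilde O(d_\star^2\sqrt T)$. Corollary 8 removes a factor $d_\star$ for oblivious sets, and Theorem 10 shows that this factor must stay for adaptive ones.

Jin et al. (2024) obtain regret $\widetilde O(s\sqrt{DT})$ for unknown sparsity and adaptive action sets. Corollary 9 improves this by a factor $\sqrt s$ for oblivious sets. Theorem 10 shows that their exponent of $s$ cannot be lowered in their setting.

Foster et al. (2019) test nested linear models by estimating a gap in square loss with a $U$-statistic. They work with finitely many actions and an eigenvalue condition. Chatterji et al. (2020) and Muthukumar and Krishnamurthy (2022) also consider finitely many actions. The guarantees in these works grow polynomially with the number of actions, so they do not apply here. Ghosh et al. (2021) adapt to the dimension with bounds that depend on the smallest nonzero coefficient of $\theta_\star$, whereas ours are uniform in $\theta_\star$.

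Lattimore (2015), Marinov and Zimmert (2021) and Zhu and Nowak (2022) prove that adaptation has a price in multi-armed, general contextual and linear bandits, respectively. The product bound of Zhu and Nowak (2022) corresponds to condition (1) with $i=1$, up to logarithmic factors. Theorem 10 raises that product from $dT$ to $d^2T$ for adaptive sets. A related construction of adaptive action sets appears in the lower bounds of Jin (2026), where the dimension is known.

Several of our tools come from earlier work. Repeating a random query for a heavy-tailed length of time is Levin's work investment strategy (see Goldreich, 2017). Replays at multiple scales are used to detect non-stationarity by Auer et al. (2019), Chen et al. (2019) and Wei and Luo (2021). The reduction from decisions to online regression follows Foster and Rakhlin (2020) and Foster et al. (2021). The inequality between trace and rank in Lemma 2 is the one behind the information ratio bound of Russo and Van Roy (2016); see also Zhang (2022). Doubling the weights of elements which are not yet covered is in the spirit of Clarkson (1995).

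## 5 Conclusion and future work

For oblivious action sets, ignorance of the dimension or of the sparsity of a linear bandit costs only logarithmic factors in the worst-case regret. For adaptive action sets, it costs a polynomial factor. This is so even though the two settings share the rate $d_\star\sqrt T$ when the dimension is known.

Three questions remain. First, Algorithm 2 maintains weights on nets and takes exponential time, and we do not know whether its guarantee can be attained efficiently. Second, our bounds hold in expectation and carry large logarithmic factors, which we have not optimised. Third, we assume that one model is correct. It would be interesting to adapt to an unknown level of misspecification at the same time.

## Appendix A. Proofs

We use the inequality $e^{-L}\le1/(2T)$ throughout. We also use that a Bernoulli variable $B$ with mean $p$ satisfies $\mathbb Ee^{B}\le e^{2p}$.

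### A.1 Proof of Theorem 1

We let the algorithm run for $T$ complete steps. These cover the $T$ actual rounds, and regret increments are nonnegative.

**Probability of an alarm.** Condition on $g$ and $a$, and let $\delta=|g(a)-f_\star(a)|\le2$. Given $\ell$, the average noise exceeds $\omega/\sqrt\ell$ in absolute value with probability at most $2e^{-\omega^2/2}\le1/T$. Outside this event, an alarm requires $\ell>\omega^2/\delta^2$, and it is certain if $\ell>9\omega^2/\delta^2$. For $x\ge1$ we have
$$
\frac1{2x}-\frac1T\le\mathbb P(\ell>x)\le\frac1x .
$$
Let $v_s=\mathbb E_{p_s}(g_s-f_\star)^2$, and let $\rho_s$ be the probability of an alarm at step $s$ given the past. Averaging over $a$ gives
$$
\frac{v_s}{18\omega^2}-\frac2T\ \le\ \rho_s\ \le\ \frac{v_s}{\omega^2}+\frac1T. \tag{4}
$$
Stage $i$ raises at most $2h_i$ alarms. The lower bound in (4) therefore yields
$$
V_i:=\mathbb E\sum_{s\text{ in stage }i}v_s\le18\omega^2(2h_i+2)\le CLh_i .
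$$

**Stage $j$ rarely ends.** By (E) and (4), with probability at least $1-1/T$ the sum of the $\rho_s$ over stage $j$ is at most $h_j/\omega^2+1\le h_j/4$. The process $\exp(\#\text{alarms}-2\sum\rho_s)$ is a supermartingale. Hence, with probability at least $1-1/T$, the number of alarms in the stage is at most $2\sum\rho_s+\ln T$. On both events this number is less than $2h_j$. Thus stage $j$ ends with probability at most $2/T$, and the actual rounds after it contribute at most $4$ to the expected regret.

**Regret in a stage $i\le j$.** Taking $f=g$ in (D) for each component of $p$ gives $\max g-\mathbb E_pg\le R_i/T$. Let $p'=p_j(g,Td_j/R_i)$ and $v=\mathbb E_p(f_\star-g)^2$, so that $\mathbb E_{p'}(f_\star-g)^2\le Mv$. Taking $f=f_\star$ in (D) gives
$$
\max f_\star-\max g\le(\max f_\star-\mathbb E_{p'}f_\star)+\mathbb E_{p'}(f_\star-g)\le\frac{R_i}T+\frac{Td_j}{R_i}Mv+\sqrt{Mv}.
$$
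Adding these bounds and $\mathbb E_p(g-f_\star)\le\sqrt v$, we obtain
$$
\max f_\star-\mathbb E_pf_\star\le\frac{2R_i}T+\frac{Td_j}{R_i}Mv+2\sqrt{Mv}.
$$
The length $\ell$ is independent of the action and has mean at most $L$. By the Cauchy–Schwarz inequality, the expected regret of the stage is at most
$$
L\Big(2R_i+\frac{MTd_jV_i}{R_i}+2\sqrt{MTV_i}\Big)\le CML^2R_j .
$$
Here we used $Td_jh_i/R_i\le R_j$ and $\sqrt{Th_i}\le R_i\le R_j$, which follow from admissibility. Summing over $i\le j$ completes the proof. ∎

### A.2 Proof of Lemma 2

We show by induction that each block increases the total weight by at most $1$. Since the initial total is $1$, the total is then at most $T$ at the start of each block, and it never exceeds $2T$.

In case (a), the increase is $\lambda(H_L)<1$. In case (b), if no suitable $k$ existed, we would have $\lambda(H_L)<2^{-L}T<1$, a contradiction.

Still in case (b), let $B\subset H$ be the set of elements which are not exposed. The entry $X(\theta,\theta')$ is affine in $\theta$, which ranges over a space of dimension at most $d_j$. Hence $X$ has rank at most $d_j+1\le2d_j$. By (3), its diagonal entries equal $\tau$.

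Every square matrix $Q$ satisfies $(\operatorname{tr}Q)^2\le\operatorname{rank}(Q)\|Q\|_F^2$, because $|\operatorname{tr}Q|$ is at most the sum of the singular values. We apply this to the matrix with entries $\sqrt{\mu(\theta)\mu(\theta')}X(\theta,\theta')$ for $\theta,\theta'\in B$, and obtain
$$
\mu(B)^2\tau^2\le2d_j\sum_{\theta\in B}\mu(\theta)\sum_{\theta'\in H}\mu(\theta')X(\theta,\theta')^2\le\frac{\mu(B)\tau^2}4 .
$$
So $\mu(B)\le1/4$. The update multiplies $\lambda(H)$ by $2\mu(B)+(1-\mu(B))/2\le7/8$, which completes the induction.

Now suppose that the weight of $\theta$ has been doubled $n_+$ times and halved $n_-$ times. Then $2^{n_+-n_-}/|\Theta_j|\le2T$, so $n_+\le n_-+h_j$. Every block with $\theta\in H_L$ changes its weight, since $H_L\subset H$ in case (b). The number of such blocks is thus at most $n_++n_-\le h_j+2n_-$. Finally, $n_-$ is the number of blocks in which $\theta$ is exposed. ∎

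### A.3 Proof of Lemma 3

Partition $I$ into dyadic intervals of distinct lengths. The square roots of these lengths sum to at most $\sqrt{|I|}/(1-2^{-1/2})\le4\sqrt{|I|}$.

As long as some piece belongs to $\mathcal L$, replace it by its two halves. This terminates because no singleton belongs to $\mathcal L$. Splitting $J$ increases the sum of the square roots of the lengths by less than $\sqrt{|J|}$. Each final piece $J$ satisfies $|\sum_{t\in J}x_t|\le b\sqrt{|J|}$, which proves the first inequality.

Since $\sum_{J\in\mathcal L}|J|\le L|I|$, we have $\sum_{J\in\mathcal L}\sqrt{|J|}\le\sqrt{L|I||\mathcal L|}$. As $L\ge8$,
$$
\big(4+\sqrt{L|\mathcal L|}\big)^2\le32+2L|\mathcal L|\le4L(1+|\mathcal L|),
$$
which proves the second inequality. ∎

### A.4 Proof of Proposition 4

Write $Z=Z(s)$, and choose $\theta_\circ\in\Theta_j$ with $\|\theta_\circ-\theta_\star\|\le1/T$. Lemma 3 with $b=c$ gives, for every action sequence $a$ and every interval $I$ as in that lemma,
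$$
\mathrm{Err}_I(a)^2\le4c^2L|I|\,\big(1+N_I(a)\big). \tag{5}
$$
The quantity to be bounded equals
$$
\sum_{t\le s}\Delta_t(\theta_\star)\;+\;\mathbb E_U\sum_{t\le s}\langle\widehat\theta_t,\widehat a_t-a_t(U)\rangle\;+\;\mathbb E_U\big[\mathrm{Err}_{[s]}(\widehat a)-\mathrm{Err}_{[s]}(a(U))\big]. \tag{6}
$$

**The last two terms.** Consider a seed whose first two entries are $(j',n)$. By (3), it contributes at most $\tau_{j',n}$ per block to the second term, and only if $\chi=1$. There are $T/n$ blocks and $q_{j',n}\le rn/\tau_{j',n}$, so the second term is at most $rT$.

The probe is greedy with probability at least $1/2$, so $N_{[s]}(\widehat a)\le2Z$. By (5) and Jensen's inequality, the third term is at most $CL^2\sqrt{T(1+Z)}$.

**Exposure produces detectable errors.** Fix $n\in\mathcal N$. Let $I$ be a block of the pair $(j,n)$ in which $\theta_\circ$ is exposed, and let $k$, $H$ and $\mu$ be as in (b). Replacing $\theta_\circ$ by $\theta_\star$ shows that, for $\theta'\in H$,
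$$
\big|X(\theta_\circ,\theta')-\mathrm{Err}_I(a^{k,\theta'})+\mathrm{Err}_I(\widehat a)\big|\le2n/T\le2 .
$$
Together with (5), this gives
$$
X(\theta_\circ,\theta')^2\le12c^2Ln\big(3+N_I(a^{k,\theta'})+N_I(\widehat a)\big).
$$
The $\mu$-average of the left side is at least $\tau^2/(8d_j)=50c^2Ln$. Since $50/12>4$, we deduce that
$$
N_I(\widehat a)+\sum_{\theta'\in H}\mu(\theta')N_I(a^{k,\theta'})\ge1. \tag{7}
$$

The values of $x$ which select $\theta'\in H$ form a subinterval of $[0,L]$, because $\ln(1+T)\le L$. Since $\lambda(H)\ge\lambda(H_L)\ge1$ and $\lambda(H_k)\le2\lambda(H)$, its length is at least
$$
\frac{\lambda(\theta')}{1+\lambda(H_k)}\ge\frac{\mu(\theta')}3 .
$$
Hence, with probability at least $q_{j,n}\mu(\theta')/(3ML^3)$, the seed has entries $(j,n,k)$, has $\chi=1$, and selects $\theta'$. These events are disjoint from each other and from $\{\chi=0\}$, which has probability at least $1/2$. By (7),
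$$
\mathbb E_UN_I(a(U))\ge\frac{q_{j,n}}{3ML^3}.
$$
Blocks of length $n$ are disjoint. Therefore $\theta_\circ$ is exposed in at most $3ML^3Z/q_{j,n}$ of those contained in $[s]$.

**The first term.** Let $m_n$ be the number of blocks of length $n$ in $[s]$ for which $\theta_\circ\in H_L$. Lemma 2 and the inequality $1/q_{j,n}\le2+\tau_{j,n}/(rn)$ give
$$
m_n\le h_j+12ML^3Z+\frac{6ML^3Z\,\tau_{j,n}}{rn}.
$$
We also have $m_n\le T/n$. Since $\min\{u,v+w\}\le\sqrt{uv}+w$ for nonnegative $u,v,w$,
$$
m_n\sqrt n\le\sqrt{T(h_j+12ML^3Z)}+\frac{CML^5Z\sqrt{d_j}}r .
$$
Now apply Lemma 3 with $x_t=\Delta_t(\theta_\circ)$ and $b=720L^3\sqrt{d_j}$. As $b\sqrt n=L\tau_{j,n}$, the family $\mathcal L$ consists exactly of the blocks counted by the $m_n$. Therefore
$$
\sum_{t\le s}\Delta_t(\theta_\circ)\le b\Big(4\sqrt T+\sum_{n\in\mathcal N}m_n\sqrt n\Big)
\le C\Big(L^4\sqrt{d_jh_jT}+L^{6}\sqrt{Md_jTZ}+\frac{ML^9d_jZ}r\Big).
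$$
Finally, $\Delta_t(\theta_\star)\le\Delta_t(\theta_\circ)+2/T$ and $L^6\sqrt{Md_jTZ}\le rT+ML^{12}d_jZ/r$. Substituting all these bounds into (6) proves the proposition. ∎

### A.5 Proof of Proposition 5

Here and in Appendix A.6, we condition on the history at the start of the stage. We let the stage run for $T$ rounds regardless of the alarms, using the action set $\{0\}$ beyond the horizon. The actual stage is an initial segment of this run. The first two paragraphs below hold for every $\theta_\star\in\mathbb B$.

**Independence.** Let $\mathcal G_t$ be generated by the roles $\xi_1,\dots,\xi_t$ and by the seeds and rewards of the training rounds up to $t$. The action sets are fixed, so $\widehat\theta_t$ and the map $U\mapsto a_t(U)$ are $\mathcal G_{t-1}$-measurable. The law of a reward depends only on the round and the action. It follows that the test seeds $(U_J)$ are independent of $\mathcal G_T$.

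**Concentration.** Fix a dyadic interval $J$ and let $\delta_t=\langle\theta_\star-\widehat\theta_t,a_t(U_J)\rangle\in[-2,2]$. Then
$$
Y_J-\frac{\mathrm{Err}_J(a(U_J))}{2L}=\sum_{t\in J}\Big[\Big(\mathbf 1\{\xi_t=|J|\}-\frac1{2L}\Big)\delta_t+\mathbf 1\{\xi_t=|J|\}\,\eta_t\Big].
$$
Condition on all test seeds and on the rounds before $t$. By (2) and Hoeffding's lemma, the moment generating function of the $t$-th summand is at most $e^{3u^2/2}$. The sum thus exceeds $\omega\sqrt{|J|}$ in absolute value with probability at most $2e^{-\omega^2/6}=2e^{-6L}$.

Let $\mathcal E$ be the event that this happens for no $J$. A union bound gives $\mathbb P(\mathcal E)\ge1-1/T$. Since $c=6L\omega$, on $\mathcal E$ we have, for all $J$,
$$
|\mathrm{Err}_J(a(U_J))|>c\sqrt{|J|}\ \Longrightarrow\ J\text{ raises an alarm}\ \Longrightarrow\ |\mathrm{Err}_J(a(U_J))|>\tfrac c3\sqrt{|J|}. \tag{8}
$$

**Accuracy of the forecasts.** Assume now that $\theta_\star\in\mathcal S_i$. We use the usual exponential weights argument. Let $v_t=\mathbb E_U\langle\theta_\star-\widehat\theta_t,a_t(U)\rangle^2$ and $z_s(\theta)=\langle\theta-\theta_\star,a_s\rangle$, and define
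$$
W_t=\sum_{\theta\in\Theta_i}\exp\Big(-\frac18\sum_{s\le t:\ \xi_s=0}\big(z_s(\theta)^2-2\eta_sz_s(\theta)\big)\Big).
$$
The summands of $W_{t-1}$ are proportional to the weights defining $\widehat\theta_t$. By (2), for $|z|\le2$,
$$
\mathbb E e^{-(z^2-2\eta z)/8}\le e^{-z^2/16}\le1-z^2/32 .
$$
A round is a training round with probability $1/2$, so Jensen's inequality gives $\mathbb E[W_t\mid\mathcal G_{t-1}]\le W_{t-1}(1-v_t/64)$. Hence $W_t\exp(\sum_{s\le t}v_s/64)$ is a supermartingale. With probability at least $1-1/T$,
$$
\frac1{64}\sum_{t\le T}v_t\le\ln(T|\Theta_i|)+\ln(1/W_T).
$$
Keep in $W_T$ only a net point within $1/T$ of $\theta_\star$. By (2), this gives $\mathbb E[1/W_T]\le e^{3/(16T)}\le2$, so $1/W_T\le2T$ with probability at least $1-1/T$. We conclude that $\sum_tv_t\le128h_i$ with probability at least $1-2/T$.

**Counting alarms.** Let $K$ be the number of dyadic intervals $J$ satisfying the last condition in (8). Given $\mathcal G_T$, it is a sum of independent Bernoulli variables. By the Cauchy–Schwarz inequality, $\mathbb E_U\mathrm{Err}_J(a(U))^2\le|J|\sum_{t\in J}v_t$. Markov's inequality then gives
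$$
\mathbb E[K\mid\mathcal G_T]\le\frac{9L}{c^2}\sum_{t\le T}v_t=\frac1{144L^2}\sum_{t\le T}v_t .
$$
When $\sum_tv_t\le128h_i$, this is at most $h_i/2$, and so
$$
\mathbb P(K\ge2h_i\mid\mathcal G_T)\le e^{h_i-2h_i}\le1/T .
$$
On $\mathcal E$, the number of alarms is at most $K$. The failure probabilities sum to $4/T$. ∎

### A.6 Proof of Proposition 6

Let $s_\star$ be the first $s\le T$ with $Z(s)\ge8h_i$, and let $s_\star=T$ if there is none. At most $L$ dyadic intervals end in any round, so $Z(s_\star)\le8h_i+L\le9h_i$. Moreover, the event $\{s_\star\ge t\}$ belongs to $\mathcal G_{t-1}$.

**The stage ends by round $s_\star$.** This is immediate if $s_\star=T$. Otherwise, condition on $\mathcal G_T$. The number of dyadic $J\subset[s_\star]$ satisfying the first condition in (8) is a sum of independent Bernoulli variables with mean $Z(s_\star)\ge8h_i$. By the Chernoff bound, it exceeds $4h_i$ except with probability $e^{-h_i}\le1/T$. On $\mathcal E$, each of these intervals raises an alarm. The actual stage therefore lasts more than $s_\star$ rounds with probability at most $2/T$.

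**Regret up to round $s_\star$.** Regret increments lie in $[0,2]$. The expected regret of the actual stage is thus at most $4$ plus the expected regret of the first $s_\star$ rounds of the extended run.

Given $\mathcal G_{t-1}$, the seed used in round $t$ has the law of $U$, whatever the role of that round. Since $\{s_\star\ge t\}\in\mathcal G_{t-1}$, the expected regret of the first $s_\star$ rounds equals
$$
\mathbb E\sum_{t\le s_\star}\mathbb E_U\Big[\max_{a\in\mathcal A_t}\langle\theta_\star,a\rangle-\langle\theta_\star,a_t(U)\rangle\Big].
$$
Proposition 4 holds for every realisation of the forecasts. With $Z(s_\star)\le9h_i$ and $r=\sqrt ML^6R_i/T$, it bounds this expression by
$$
C\Big(\sqrt ML^6R_i+L^4\sqrt{d_jh_jT}+\sqrt ML^6\,\frac{Th_id_j}{R_i}\Big).
$$
By admissibility, each of $R_i$, $\sqrt{d_jh_jT}$ and $Th_id_j/R_i$ is at most $R_j$. ∎

### A.7 Proofs of Theorem 7 and Corollaries 8 and 9

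**Theorem 7.** By Proposition 6, stages $1,\dots,j$ contribute at most $CM^{3/2}L^6R_j$. By Proposition 5, the algorithm leaves stage $j$ with probability at most $4/T$, so later rounds contribute at most $8$. ∎

For the corollaries, we take $M=L$. We use the standard fact that the unit ball in dimension $d$ has a $(1/T)$-net with at most $(3T)^d$ points.

**Corollary 8.** Let $d_j=2^{j-1}$, and let $\mathcal S_j$ consist of the vectors in $\mathbb B$ supported on the first $\min\{d_j,D\}$ coordinates. We may take $h_j=3Ld_j$. The targets $R_j=d_j\sqrt{3LT}$ satisfy (1) with equality.

If $d_\star\le T$, then $\theta_\star\in\mathcal S_j$ for some $j$ with $d_j\le2d_\star$. Theorem 7 gives $\mathrm{Reg}(\theta_\star)\le CL^8d_\star\sqrt T$. If $d_\star>T$, the trivial bound $2T$ suffices. ∎

**Corollary 9.** Let $s_j=2^{j-1}$, and let $\mathcal S_j$ consist of the $s_j$-sparse vectors in $\mathbb B$. It has a net with at most $(3TD)^{s_j}$ points. We may take $d_j=D$ and $h_j=s_j\lceil3L+\log_2D\rceil$. The targets $R_j=\sqrt{Dh_jT}$ are admissible, because $R_iR_j\ge R_i^2=Th_iD$ for $i\le j$.

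If $s\le T$, apply Theorem 7 with $s\le s_j\le2s$. If $s>T$, the trivial bound suffices again. ∎

### A.8 Proof of Theorem 10

**Construction.** Let
$$
\varepsilon=\frac1{64}\min\Big\{1,\frac{d^2}R\Big\},\qquad\sigma^2=\frac{\varepsilon^2}d .
$$
We consider parameters $\theta=(\varepsilon/8,\zeta)$ with $\zeta\in\mathbb R^d$. Let $u_s\in\mathbb R^d$ consist of the last $d$ coordinates of $a_s$, and define
$$
\Sigma_t=\Big(\sigma^{-2}I+\sum_{s<t}u_su_s^\top\Big)^{-1},\qquad\bar\zeta_t=\Sigma_t\sum_{s<t}u_sy_s .
$$
With $e_1$ the first basis vector, the action set is
$$
\mathcal A_t=\{e_1\}\cup\big\{(0,u):\ \|u\|\le1,\ \langle u,\bar\zeta_t\rangle=0\big\}.
$$
Let $P$ be the law of the history when $\zeta=0$. Let $Q$ be its law when $\zeta\sim N(0,\sigma^2I)$. Under $Q$, the posterior of $\zeta$ before round $t$ is $N(\bar\zeta_t,\Sigma_t)$.

**The two laws are close.** Let $K$ be the number of rounds with $a_t\ne e_1$. Each of them costs $\varepsilon/8$ when $\zeta=0$, so $\mathbb E_PK\le8R/\varepsilon$. Hence
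$$
\sigma^2\,\mathbb E_PK\le\frac{8R\varepsilon}d\le\frac d8 .
$$
The action $e_1$ has the same reward law under $P$ and $Q$. An available action $(0,u)$ has conditional reward law $N(0,1)$ under $P$ and $N(0,1+v)$ under $Q$, where $v=u^\top\Sigma_tu\le\sigma^2$. The Kullback–Leibler divergence between these two laws is
$$
\frac12\Big(\ln(1+v)-\frac v{1+v}\Big)\le\frac{v^2}4 .
$$
By the chain rule, $\mathrm{KL}(P\|Q)\le\sigma^4\,\mathbb E_PK/4\le\varepsilon^2/32$. Pinsker's inequality bounds the total variation distance by $\varepsilon/8\le1/8$. Markov's inequality gives $P(\sigma^2K>d)\le1/8$, and so $Q(\sigma^2K\le d)\ge3/4$.

**Bayesian regret.** Fix a round $t$. With $Q$-probability at least $3/4$, at most $d/\sigma^2$ earlier actions differ from $e_1$. On this event $\operatorname{tr}\Sigma_t^{-1}\le2d/\sigma^2$, and hence
$$
\operatorname{tr}\Sigma_t\ge\frac{d^2}{\operatorname{tr}\Sigma_t^{-1}}\ge\frac{d\sigma^2}2 .
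$$
Let $\Pi$ be the orthogonal projection onto $\bar\zeta_t^{\perp}$. Under the posterior, $\Pi\zeta$ is a centred Gaussian vector. Since $\Sigma_t\preceq\sigma^2I$ and $d\ge4$, its covariance has trace $w\ge d\sigma^2/2-\sigma^2\ge\varepsilon^2/4$.

Let $w_l$ be the eigenvalues of this covariance, and let $g_l$ be independent standard Gaussian variables. Concavity of the square root gives
$$
\mathbb E\|\Pi\zeta\|=\mathbb E\Big(\sum_lw_lg_l^2\Big)^{1/2}\ge\sum_l\frac{w_l}{\sqrt w}\,\mathbb E|g_l|=\sqrt{\frac{2w}\pi}\ge\frac{3\varepsilon}8 .
$$
The best available action has mean reward at least $\|\Pi\zeta\|$. Every available action has posterior mean reward at most $\varepsilon/8$. On our event, the conditional expected regret of round $t$ is therefore at least $\varepsilon/4$. It is nonnegative otherwise, so the prior average of $\mathrm{Reg}(\theta)$ is at least $3T\varepsilon/16$.

**Restriction to the unit ball.** If $\|\theta\|>1$, then $\mathrm{Reg}(\theta)\le2T\|\theta\|\le2T\|\theta\|^2$. Such parameters contribute at most
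$$
2T\,\mathbb E\|\theta\|^2\le3T\varepsilon^2\le T\varepsilon/16
$$
to the prior average. Therefore $\sup_{\theta\in\mathbb B}\mathrm{Reg}(\theta)\ge T\varepsilon/8$, which is the stated bound. ∎
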